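# The Similarity Threshold for Meta-Learning in Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much can be gained by learning across $N$ similar online control tasks. Each task runs a known linear system for $T$ steps under adversarial disturbances and convex costs, and the benchmark is the best linear controller with stability margin $\gamma$. Muthirayan, Kalathil and Khargonekar showed that meta-learning improves a single-task regret bound by a factor $D/D^*$, where $D$ bounds the diameter of the policy domain and $D^*$ is the diameter of the set of optimal policies. We show that no algorithm achieves this factor over the best independent learner. With two or more states, meta-learning gains only a constant factor, however many tasks it sees, until $D^*$ falls below $\sqrt{\gamma/\log(e/\gamma)}$. At this threshold $D/D^*$ can be arbitrarily large. Scalar systems have no such plateau, but in every dimension a factor $\sqrt{\log(1/D^*)}$ is lost as $D^*\to0$. These statements follow from upper and lower bounds that match, up to constants, jointly in $T$, $N$, $D^*$ and $\gamma$.

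## I. Introduction

Meta-learning uses experience from earlier tasks to learn a new task faster. In online convex optimization (OCO), its benefit is well understood. If the optimal decisions of the tasks lie in a set of diameter $D^*$ inside a domain of diameter $D$, the average regret can be reduced from order $D\sqrt T$ to order $D^*\sqrt T$, and no further [1].

Muthirayan, Kalathil and Khargonekar [2] brought this idea to linear dynamical systems. They learn an initialization for the online controller of Agarwal et al. [3], and they replace $D$ by $O(D^*)$ in its regret bound. The resulting factor $D/D^*$ is a ratio of two upper bounds. It leaves open how much the best meta-learner gains over the best controller that treats every task separately.

We answer this question, and the answer differs from the one in OCO. Two policies that are close in parameter space can differ slightly at many disturbance lags. A persistent disturbance adds up these differences, and a lightly damped state amplifies their sum. If that state drives a second, slow state, the controller cannot correct its mistakes in time. A very small part of the policy domain is then as hard to learn as the whole domain.

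**Our contributions:** Let $\delta=\min\{1,\sqrt\gamma D^*\}$. Up to constants, this is the ratio of $D^*$ to the exact diameter of the domain. In the setting of [2], with $n$ states and for horizons above an explicit bound, we prove that the minimax meta-regret has order

$$
\gamma^{-5/2}\sqrt T\times
\begin{cases}
\dfrac1N+\delta\sqrt{\log(e/\delta)}, & n=1,\\[3mm]
\dfrac1N+\min\Big\{1,\dfrac{\delta\sqrt{\log(e/\delta)}}{\gamma}\Big\}, & n\ge2.
\end{cases}
$$

The lower bound holds for all randomized algorithms, even when the tasks share one system and one disturbance sequence. We also give a two-state system on which the plateau persists for every choice of the stabilizing gain that defines the policy parameters. The upper bound is attained by an explicit algorithm, and a variant attains its large-$N$ rate without knowing $D^*$.

**Related Works:**

*Online Meta-Learning:* The diameter bound of [1] has been refined to bounds in terms of the variance of the task optima, with adaptive [4] and parameter-free [5] algorithms. These works have no dynamics. The closest work to ours is [2], which proves upper bounds only and refers to the OCO lower bound of [1] to explain what is achievable.

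*Online Control:* For a single task, Kumar, Dean and Kleinberg [6] removed the factors of $\log T$ from the bound of [3] by using weighted norms. They also proved lower bounds for OCO with memory, using random signs that are constant on blocks. Xu [7] introduced counterfactual tracking. It gives regret $O(\gamma^{-1}\sqrt{nT})$ against linear controllers when the Lipschitz constant and the cost of correcting a state error are held fixed. Xu also showed that learning responses over all disturbance lags costs a factor $\sqrt{\log T}$, and our logarithm has a similar origin. Asgari and Neely [8] found the sharp dependence on retention time in a constrained scalar storage problem, again with a block construction.

Our inner loop uses the tracking scheme of [7], weighted norms as in [6], and the closed-loop response coordinates of system level synthesis [9]. We prove the single-task upper bound that we need, but do not claim it as a contribution. None of [6]–[8] considers similarity between tasks.

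**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for a coordinate vector. We set $z=(x,u)$, $A_K=A-BK$ and $\rho=1-\gamma$. Positive constants $c,C,C_0,C_1,\dots$ depend only on the fixed parameters $n,m,\kappa,\kappa_A,\kappa_B,\beta,G$ introduced below. They never depend on $\gamma,T,N$ or $D^*$. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem Setting

We use the model of [2]. Tasks $\tau_1,\dots,\tau_N$ arrive in order. In task $\tau_i$, the state $x_{i,t}\in\mathbb R^n$ and input $u_{i,t}\in\mathbb R^m$ obey

$$
x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad x_{i,1}=0,\qquad 1\le t\le T. \tag{1}
$$

The controller knows $(A_i,B_i)$ and observes the state. It sees the cost function $c_{i,t}$ after choosing $u_{i,t}$. A policy $\pi$ pays $J_i(\pi)=\sum_t c_{i,t}(x^\pi_{i,t},u^\pi_{i,t})$.

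Let $0<\gamma\le1/2$. A gain $K$ is $(\kappa,\gamma)$-strongly stable if $A_K=U\Lambda U^{-1}$ with $\|\Lambda\|\le\rho$ and $\|K\|,\|U\|,\|U^{-1}\|\le\kappa$. In particular, $\|A_K^k\|\le\kappa^2\rho^k$. Let $\Pi_i$ be the set of these gains for task $\tau_i$, each identified with the policy $u=-Kx$. The **task regret** and **meta-regret** are

$$
R_T^i=J_i(\pi_i)-\inf_{K\in\Pi_i}J_i(K),\qquad R_N^{\rm meta}=\frac1N\sum_{i=1}^NR_T^i ,
$$

where $\pi_i$ may use everything observed in earlier tasks.

**Assumption 1 (System Model).** We have $\|A_i\|\le\kappa_A$, $\|B_i\|\le\kappa_B$ and $\|w_{i,t}\|\le1$. Each task comes with a known reference gain $K_i\in\Pi_i$.

**Assumption 2 (Cost Functions).** Each $c_{i,t}$ is convex and differentiable. For every $S>0$ and $\|x\|,\|u\|\le S$,

$$
|c_{i,t}(x,u)|\le\beta S^2,\qquad \|\nabla_xc_{i,t}(x,u)\|,\ \|\nabla_uc_{i,t}(x,u)\|\le GS .
$$

The unit disturbance bound is a choice of scale. We take $\kappa\ge1$, $\kappa_A\ge\kappa+1$ and $\kappa_B\ge4$, which can be arranged by enlarging these upper bounds.

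## III. Review: Meta-Learning Online Control

This section recalls how [2] measures similarity. We omit the task index and put $w_t=0$ for $t\le0$.

A sequence $M=(M^{[1]},M^{[2]},\dots)$ of $m\times n$ matrices defines the policy $u_t=-Kx_t+v_t(M)$, where $K$ is the reference gain and $v_t(M)=\sum_kM^{[k]}w_{t-k}$. Its state and its state–input pair are

$$
x_t(M)=\sum_{j\ge1}A_K^{j-1}\big(w_{t-j}+Bv_{t-j}(M)\big),\qquad
\zeta_t(M)=\big(x_t(M),\,v_t(M)-Kx_t(M)\big). \tag{2}
$$

Thus $\zeta_t(M)=\zeta_t(0)+\Phi_tM$, with $\zeta_t(0)$ and the linear map $\Phi_t$ known at time $t$.

Let $H=\lceil\log T/\log(1/\rho)\rceil$, so that $\rho^H\le1/T$. The policy domain is

$$
\mathcal M=\{(M^{[1]},\dots,M^{[H]}):\ \|M^{[k]}\|\le\kappa^3\kappa_B\rho^k\}.
$$

The *idealized pair* $\hat\zeta_t(M)$ is defined by (2) with the sum restricted to $j\le H$. The optimal parameter of the task is

$$
M^\star=\arg\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(\hat\zeta_t(M)). \tag{3}
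$$

We break ties by least Frobenius norm. In our lower bounds the minimizer is unique. A task sequence is **$D^*$-similar** if $\|M_i^\star-M_j^\star\|_F\le D^*$ for all $i,j$.

For such sequences, the leading term of [2, Theorem 2] as $N\to\infty$ has order

$$
D^*\gamma^{-4}\sqrt T\,\log^3T. \tag{4}
$$

The single-task bound used for comparison in [2] has $D\asymp1/\gamma$ in place of $D^*$. This $D$ is an upper bound on the Frobenius diameter of $\mathcal M$. The exact diameter has order $\gamma^{-1/2}$. Our conclusions apply with either meaning of $D$.

## IV. Limits of Meta-Learning Online Control

Define the minimax meta-regret by

$$
\mathfrak R_N(D^*)=\inf\ \sup\ \mathbb E\,R_N^{\rm meta}.
$$

The infimum is over all randomized algorithms, which may know $D^*$. The supremum is over all $D^*$-similar sequences that satisfy Assumptions 1–2 and are fixed in advance. For $d\in(0,1]$, put

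$$
\psi(d)=d\sqrt{\log(e/d)},\qquad
\chi=\begin{cases}1,&n=1,\\ \gamma,&n\ge2,\end{cases}\qquad
r(d)=\min\Big\{1,\frac{\psi(d)}\chi\Big\}.
$$

The function $\psi$ is increasing, and $\psi(1)=1$. Our main result is the following.

**Theorem 1.** *There is a constant $C_0$ with the following property. Let $N\ge1$, $D^*>0$, $\delta=\min\{1,\sqrt\gamma D^*\}$ and $\bar r=r(\delta)+1/N$. If $T\ge C_0\gamma^{-1}\big(\log(e/\gamma)+\bar r^{-2}\big)$, then*

$$
\mathfrak R_N(D^*)\asymp\bar r\,\gamma^{-5/2}\sqrt T .
$$

**Remark 1 (Gain over independent learning).** Taking $N=1$ gives the single-task rate $\gamma^{-5/2}\sqrt T$. An algorithm that is restarted on every task suffers this rate even when $D^*=0$, since its worst task can be repeated. The worst-case regret can therefore be reduced through meta-learning by a factor of order $1/\bar r$, and by no more.

**Remark 2 (The threshold).** Let $n\ge2$ and

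$$
D_c=\sqrt{\gamma/\log(e/\gamma)} .
$$

Direct substitution gives $\gamma\le\psi(\sqrt\gamma D_c)\le2\gamma$. If $D^*\ge D_c$, then $r(\delta)=1$, and independent learning is optimal up to a constant for every $N$. If $D^*=aD_c$ with $a\le1$, then $a\le r(\delta)\le2\psi(a)$, because $a\psi(d)\le\psi(ad)\le\psi(a)\psi(d)$. Hence the gain is large exactly when both $N$ and $D_c/D^*$ are large. At the threshold, $D/D^*$ is already at least $c\gamma^{-1}\sqrt{\log(e/\gamma)}$.

**Remark 3 (The logarithm).** Fix $\gamma$. For small $D^*$ and large $N$ and $T$, the rate is $D^*\sqrt{T\log(1/D^*)}$ in every dimension. The OCO rate $D^*\sqrt T$ is thus unattainable, even for scalar systems. This does not contradict (4), which contains powers of $\log T$.

The parameters $M_i^\star$ depend on the reference gain, and the algorithm of [2] is free to select that gain. The next result shows that no selection rule removes the plateau.

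**Theorem 2.** *Let $n=2$, $m=1$ and $T\ge C_0\gamma^{-1}\log(e/\gamma)$. There is a system with $\Pi\ne\emptyset$ for which the following holds. For every reference gain in $\Pi$, every $N$ and every algorithm, some $(CD_c)$-similar sequence of tasks on this system has*

$$
\mathbb E\,R_N^{\rm meta}\ge c\gamma^{-5/2}\sqrt T .
$$

## V. An Optimal Meta-Learning Online Control Algorithm

As in [2], an outer loop initializes a task-specific inner loop. We describe the inner loop first.

It uses a correcting gain $F$ with decay rate $\nu$. If $n\ge2$, take $\nu=\gamma$ and $F=K$. If $n=1$, take $\nu=\max\{\gamma,\|B\|/\kappa_B\}$. In that case set $F=K$ when $\nu=\gamma$. Otherwise set $F=K+\nu A_KB^\top/\|B\|^2$, which gives $A_F=(1-\nu)A_K$. With $\Gamma=1+\|B\|/\gamma$, in all cases

$$
\gamma\le\nu\le1,\qquad \|F\|\le C,\qquad \|A_F^k\|\le C(1-\nu)^k,\qquad \frac\Gamma\nu\le\frac C{\gamma\chi}. \tag{5}
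$$

The last inequality is what separates scalar systems from the others. A scalar state that is sensitive to the input can also be corrected quickly.

> **Algorithm 1: Inner loop**
>
> **Input:** an inner-product norm $\|\cdot\|_*$ on the parameters, an initial point $M_1$, a radius $p>0$ and a tolerance $\varepsilon\ge0$.
>
> Set $\lambda=p\sqrt{\nu/T}+\nu\varepsilon$ and $\eta=\lambda\nu/C_1$, with $C_1$ as in Appendix A. For $t=1,\dots,T$:
>
> 1. Apply $u_t=-Fx_t+(1+\lambda)^{-1}[\,F\ \ I\,]\,\zeta_t(M_t)$.
> 2. Observe $c_t$ and $x_{t+1}$. Recover $w_t$ and compute $q_t=\nabla c_t(x_t,u_t)$.
> 3. Set $M_{t+1}=M_t-\eta\Phi_t^*q_t$, where $\Phi_t^*$ is the adjoint with respect to $\|\cdot\|_*$.

With $\lambda=0$, step 1 is the tracking law of [7]. The factor $(1+\lambda)^{-1}$ shrinks the trajectory toward that of the gain $F$. We use it because policies in $\mathcal M$ can produce gradients of size $\gamma^{-2}$. After shrinking, the regret is the same as if the gradients had size $1/\nu$.

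The inner loop has two configurations.

*Cold start.* Use parameters of length $T$. Put $X_1=0$ and $X_{k+1}=A_KX_k+BM^{[k]}$, and let $\Psi_k(M)$ be $X_k$ stacked on $M^{[k]}-KX_k$. Take

$$
\|M\|_*^2=\frac1\gamma\sum_{k=1}^T\rho^{-k}\|\Psi_k(M)\|_F^2,\qquad M_1=0,\qquad p=\frac1\gamma,\qquad\varepsilon=0 .
$$

This is a norm, since $\Psi_k(M)$ determines $M^{[k]}$.

*Warm start from $M_1\in\mathcal M$ at scale $d\in(0,1]$.* Use parameters of length $H$. Put $\omega_k=\min\{1,\rho^k/d^2\}$ and $\Omega=\sum_{k=1}^H\omega_k$. Take

$$
\|M\|_*^2=4\kappa^6\Gamma^2\Omega\sum_{k=1}^H\frac{\|M^{[k]}\|_F^2}{\omega_k},\qquad p=\frac{\Gamma\psi(d)}\gamma,\qquad\varepsilon=\frac{2\kappa^6\kappa_B\Gamma}{\gamma T}.
$$

### A. Algorithm for Known $D^*$

> **Algorithm 2.** Use a cold start on $\tau_1$ and compute $M_1^\star$. On each later task, use a cold start if $\psi(\delta)\ge\chi$. Otherwise use a warm start from $M_1^\star$ at scale $\delta$.

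**Theorem 3.** *Let $T\ge1/\gamma$. On every $D^*$-similar sequence, Algorithm 2 satisfies*

$$
R_N^{\rm meta}\le C\Big(r(\delta)+\frac1N\Big)\gamma^{-5/2}\sqrt T+C\gamma^{-3}.
$$

**Remark 4 (Comparison with [2]).** For large $N$, the leading term is at most $CD^*\gamma^{-3}\sqrt{T\log(e/\delta)}$. Relative to (4), this saves a factor $1/\gamma$ and replaces $\log^3T$ by a quantity independent of $T$. For $n=1$, it saves a further factor $1/\gamma$.

### B. Algorithm for Unknown $D^*$

Following [2], we start from a small guess and enlarge it when the observed optima require it.

> **Algorithm 3.** Fix $d_0\in(0,1]$ and use a cold start on $\tau_1$. After task $j$, compute $\Delta_j=\sqrt\gamma\|M_j^\star-M_1^\star\|_F$. On task $i\ge2$, act as in Algorithm 2 with $\delta$ replaced by
> $$d_i=\min\{1,\max\{d_0,\Delta_1,\dots,\Delta_{i-1}\}\}.$$

**Theorem 4.** *Let $T\ge1/\gamma$. On every $D^*$-similar sequence, Algorithm 3 satisfies*

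$$
R_N^{\rm meta}\le C\Big(r(\max\{\delta,d_0\})+\frac{\sqrt{\log(e/d_0)}}{\chi d_0N}\Big)\gamma^{-5/2}\sqrt T+C\gamma^{-3}.
$$

With $d_0=N^{-1/2}$, this has the same order as the bound of Theorem 3 in the limit $N\to\infty$.

## VI. Regret Analysis

We begin with the regret of the inner loop on one task. Write $z_t=(x_t,u_t)$ for its actual trajectory. The first lemma is proved in Appendix A.

**Lemma 1.** *Suppose $\|\Phi_tM\|\le\|M\|_*$ for all $M$ and all $t\le T$. For any $M$ and any points $\hat z_t$ with $\|\hat z_t-\zeta_t(M)\|\le\varepsilon$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\big(c_t(z_t)-c_t(\hat z_t)\big)\le C\nu^{-3/2}\sqrt T\Big(p+\frac{\|M-M_1\|_*^2}p\Big)+\frac{C\varepsilon T}\nu .
$$

**Lemma 2.** *A cold start has $R_T\le C\gamma^{-5/2}\sqrt T$.*

*Proof.* We have $\Phi_tM=\sum_k\Psi_k(M)w_{t-k}$. Since $\sum_{k\ge1}\rho^k\le1/\gamma$, Cauchy–Schwarz gives $\|\Phi_tM\|\le\|M\|_*$.

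The trajectory of a gain $K'\in\Pi$ is exactly $\zeta_t(M(K'))$, where

$$
M(K')^{[k]}=(K-K')A_{K'}^{k-1},\qquad\|M(K')^{[k]}\|\le4\kappa^3\rho^k. \tag{6}
$$

For this parameter, induction gives $X_k=A_{K'}^{k-1}-A_K^{k-1}$. Hence $\|\Psi_k\|_F\le C\rho^k$ and $\|M(K')\|_*\le C/\gamma$. Apply Lemma 1 with $\hat z_t=\zeta_t(M(K'))$ and use $\nu\ge\gamma$. ∎

**Lemma 3.** *Let $T\ge1/\gamma$ and $\Delta=\sqrt\gamma\|M^\star-M_1\|_F$. A warm start from $M_1$ at scale $d$ has*

$$
R_T\le C\,\frac{\psi(d)}\chi\Big(1+\frac{\Delta^2}{d^2}\Big)\gamma^{-5/2}\sqrt T+C\gamma^{-3}.
$$

*Proof.* By (2), parameters of any length satisfy

$$
\|\Phi_tM\|\le2\kappa^3\Gamma\sum_k\|M^{[k]}\|_F. \tag{7}
$$

For length $H$, the right side is at most $\|M\|_*$ by Cauchy–Schwarz.

At most $2\gamma^{-1}\log(1/d)$ of the weights equal one, and the others sum to at most $1/\gamma$. So $\Omega\le2\gamma^{-1}\log(e/d)$. Next, $1/\omega_k\le1+d^2\rho^{-k}$, and the $k$th block of $M^\star-M_1$ has Frobenius norm at most $C\rho^k$. Therefore

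$$
\|M^\star-M_1\|_*^2\le C\Gamma^2\Omega\,\frac{\Delta^2+d^2}\gamma\le Cp^2\Big(1+\frac{\Delta^2}{d^2}\Big).
$$

Every $M\in\mathcal M$ has $\|v_t(M)\|\le\kappa^3\kappa_B/\gamma$. Bounding the terms $j>H$ of (2) then gives $\|\hat\zeta_t(M)-\zeta_t(M)\|\le\varepsilon$. By (5),

$$
\nu^{-3/2}p\le C\gamma^{-5/2}\psi(d)/\chi,\qquad \varepsilon T/\nu\le C\gamma^{-3}.
$$

Lemma 1 now shows that the algorithm's cost exceeds $\sum_tc_t(\hat\zeta_t(M^\star))$ by at most the stated bound.

It remains to compare this sum with $J(K')$ for $K'\in\Pi$. Let $M'$ consist of the first $H$ blocks in (6), so that $M'\in\mathcal M$. By (6), (7) and the bound $\varepsilon$, the point $\hat\zeta_t(M')$ is within $C/(\gamma^2T)$ of the state–input pair of $K'$. That pair has norm at most $C/\gamma$. So does $\hat\zeta_t(M')$, since $T\ge1/\gamma$. By (3) and Assumption 2,

$$
\sum_tc_t(\hat\zeta_t(M^\star))\le\sum_tc_t(\hat\zeta_t(M'))\le J(K')+C\gamma^{-3}. \qquad ∎
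$$

### A. Proof of Theorem 3

If $\psi(\delta)\ge\chi$, then $r(\delta)=1$, and Lemma 2 applies to every task. Otherwise $\delta<1$, so $\delta=\sqrt\gamma D^*$. Apply Lemma 2 to the first task and Lemma 3, with $\Delta\le d=\delta$, to the others. ∎

### B. Proof of Theorem 4

We have $d_i\le\max\{\delta,d_0\}$, and $\Delta_i\le C$ by the diameter of $\mathcal M$. Call task $i\ge2$ *exceptional* if it uses a warm start and $\Delta_i>2d_i$. By Lemmas 2 and 3, every other task $i\ge2$ has regret at most $Cr(d_i)\gamma^{-5/2}\sqrt T+C\gamma^{-3}$. An exceptional task has regret at most

$$
C\,\frac{\sqrt{\log(e/d_0)}}{\chi d_i}\,\gamma^{-5/2}\sqrt T+C\gamma^{-3}.
$$

If $i<i'$ are both exceptional, then $d_{i'}<1$, and so $d_{i'}\ge\Delta_i>2d_i$. The sum of $1/d_i$ over exceptional tasks is therefore at most $2/d_0$. Add the regret of the first task and divide by $N$. ∎

### C. The Hard Tasks

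Let $L=\lfloor1/\gamma\rfloor\ge2$ and fix $\alpha\in(0,1/5]$. Throughout this subsection, assume

$$
T\ge C_2\gamma^{-1}\big(\log(e/\gamma)+\alpha^{-2}\big) \tag{8}
$$

for a sufficiently large constant $C_2$.

*System.* A slow state $y$ is driven by a signal $\xi$:

$$
y_{t+1}=y_t-\frac{2y_t-\xi_t}L+w_t^y. \tag{9}
$$

If $n=1$, then $y$ is the state and $\xi$ is the first input $u^{(1)}$. If $n\ge2$, then $\xi$ and $y$ are the first two states, and

$$
\xi_{t+1}=(1-2/L)\xi_t+u_t^{(1)}+w_t^\xi .
$$

All remaining entries of $A$ and $B$ are zero. We have $\|B\|\le1$ and $\|A\|\le1-1/L\le\rho$, so $0\in\Pi$.

Let $\mathbf e_y$ be the coordinate vector of $y$. Under the constant disturbance $\mathbf e_y$, the equilibria are parametrized by $\xi\in\mathbb R$:

$$
y=\frac{L+\xi}2,\qquad u^{(1)}=b\xi,\qquad b=\begin{cases}1,&n=1,\\2/L,&n\ge2.\end{cases} \tag{10}
$$

Any further states are zero, and any further inputs have no effect. Write $\bar x(\xi)$ for the equilibrium state. Note that $bL\le2\chi/\gamma$.

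*Comparators.* Let $K^\pm$ be the gains that apply $u^{(1)}=b\theta_\pm y$ and no other input, where $\theta_\pm=\pm2\alpha/(1\pm\alpha)$. Since $|\theta_\pm|\le1/2$, we have $\|K^\pm\|\le b/2$ and $\|A_{K^\pm}\|\le1-1/L$. Thus $K^\pm\in\Pi$. Their equilibria have $\xi=\pm\alpha L$ and $y=(1\pm\alpha)L/2$.

*Reference gain.* We allow any $K$ with $\|K\|\le2\kappa$ and $\|A_K^k\|\le\kappa^2\rho^k$ for all $k$. Theorem 1 needs only $K=0$.

*Disturbances.* Set $w_{1+(j-1)H}=\mathbf e_j$ for $1\le j\le n$, and $w_t=0$ at all other times $t\le nH$. Set $w_t=\mathbf e_y$ for $t>nH$.

*Costs.* For $2\le t\le nH+1$, use the *probing cost* $\|u+Kx\|^2$.

Next let $P=\lfloor T/(2L)\rfloor$, and draw independent uniform signs $\sigma_1,\dots,\sigma_P$. Form blocks $j=0,\dots,P+1$ of length $L$, starting at the times $t_j=(n+2)H+1+jL$. They fit within the horizon by (8), since $H\le1+\gamma^{-1}\log T$. Define

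$$
(a_j,a_j')=\begin{cases}(0,3),&j=0,\\(3+\sigma_j,3),&1\le j\le P,\\(3,0),&j=P+1,\end{cases}
\qquad\mu_{j,k}=a_j(L-k)+a_j'k .
$$

At time $t=t_j+k$, with $0\le k<L$, define the linear form

$$
\ell_t(z)=(a_j-a_j')\,y+\frac{\mu_{j,k+1}}L\,(2y-\xi).
$$

By (9), *every* trajectory satisfies $\ell_t(z_t)=\mu_{j,k}y_t-\mu_{j,k+1}y_{t+1}+\mu_{j,k+1}$. Summing over all the blocks gives

$$
\sum_t\ell_t(z_t)=L\sum_{j=1}^P\sigma_jy_{t_j}+\sum_{j=0}^{P+1}\sum_{k=1}^L\mu_{j,k}. \tag{11}
$$

The sign $\sigma_j$ thus multiplies a state that was fixed before the sign was revealed, and it does so with weight $L$. No later input can change this term.

Let $\phi$ be the convex differentiable function with $\phi(0)=0$ and

$$
\phi'(s)=\min\{1,\max\{0,s\}/(\alpha L)\}.
$$

It vanishes for $s\le0$. It satisfies $\phi(s)\ge s-\alpha L/2$, with equality for $s\ge\alpha L$. On the blocks, use the cost

$$
c_t(z)=L\Big[\phi\big(\ell_t(z)-L\big)+2\phi\big(2y-(1+2\alpha)L\big)+2\phi\big(2y-2\xi-(1+2\alpha)L\big)\Big]. \tag{12}
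$$

We call the last two terms the *walls*. At an equilibrium (10), their arguments are $\xi-2\alpha L$ and $-\xi-2\alpha L$. At all remaining times the cost is zero.

The linear forms in (12) have bounded coefficients, and each threshold is at least $L$. So (12) is $CL$-Lipschitz and vanishes on a ball of radius $cL$ about the origin. Consequently all our costs satisfy $\|\nabla c_t(z)\|\le C\|z\|$ and $0\le c_t(z)\le C\|z\|^2$. Multiplying them by one small constant ensures Assumption 2. This rescales the regret and leaves $M^\star$ unchanged, so we suppress that constant.

**Lemma 4.** *Every algorithm $\pi$ satisfies*

$$
\mathbb E\big[J(\pi)-\min\{J(K^+),J(K^-)\}\big]\ge c\alpha\gamma^{-5/2}\sqrt T .
$$

*Proof.* Condition on the algorithm's random seed and on any earlier, independent tasks. Drop the probing costs and the walls, and apply $\phi(s)\ge s-\alpha L/2$. By (11),

$$
J(\pi)\ge L^2\sum_{j=1}^P\sigma_jy_{t_j}+Z, \tag{13}
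$$

where $Z$ depends on the signs but not on the policy. The sum has mean zero, because $y_{t_j}$ is a function of $\sigma_1,\dots,\sigma_{j-1}$.

We next show that $K^\pm$ attain (13) up to $CL^3$. Their states have norm at most $L$, so for $t\ge t_0$ they are within $2L\rho^{2H}\le2L/T^2$ of equilibrium. At equilibrium, both wall arguments are at most $-\alpha L$. On blocks $1,\dots,P$ we also have, at equilibrium,

$$
\ell_t-L=\sigma_jy+\mu_{j,k+1}-L\ge-\tfrac35L+2L-L\ge2\alpha L .
$$

By (8), the transient changes each argument by less than $\alpha L$. So the walls vanish on all blocks, and the bound on $\phi$ is an equality on blocks $1,\dots,P$. The two end blocks contribute a gap of at most $CL^2$ per step. During probing, $\|x_t\|\le n$ and $\sum_t\|x_t\|\le nL$, so the probing cost is at most $CL$.

With $\Sigma=\sum_j\sigma_j$, it follows that

$$
J(K^\pm)\le\tfrac12(1\pm\alpha)L^3\Sigma+Z+CL^3 .
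$$

The expected difference in the lemma is therefore at least $L^3\big(\tfrac12\alpha\,\mathbb E|\Sigma|-C\big)$. Hölder's inequality gives

$$
\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{P/3}.
$$

Finally, $P\ge\gamma T/4$, $L\ge1/(2\gamma)$ and $\alpha\sqrt{\gamma T}\ge\sqrt{C_2}$. The claim follows for large $C_2$. ∎

We must still show that these tasks are similar. The next two lemmas locate the minimizer of (3) over the whole domain. Put

$$
\bar v(M)=\mathbf e_1^\top\sum_kM^{[k]}\mathbf e_y .
$$

**Lemma 5.** *For every choice of signs, the minimizer $M^\star$ is unique. Moreover, there is a number $v^\star$ with*

$$
|v^\star|\le(8\alpha\chi+2\|K\|)/\gamma
$$

*such that $\|M^\star\|_F\le\|M\|_F$ for every $M\in\mathcal M$ with $\bar v(M)=v^\star$.*

*Proof.* At time $t=1+(j-1)H+k$, with $1\le j\le n$ and $1\le k\le H$, we have $v_t(M)=M^{[k]}\mathbf e_j$. The idealized probing costs therefore sum to $\|M\|_F^2$. This makes (3) strictly convex.

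Under the constant disturbance, the policy $M$ has a unique equilibrium, because $I-A_K$ is invertible. Its parameter $\xi=\xi(M)$ satisfies

$$
\bar v(M)=b\xi+\mathbf e_1^\top K\bar x(\xi). \tag{14}
$$

Every real value of the left side arises from some unconstrained $M$. So the right side is an affine bijection of $\mathbb R$.

For $t\ge t_0$, the last $2H$ disturbances equal $\mathbf e_y$, and the idealized state is $(I-A_K^H)\bar x(\xi)$. The two idealized coordinates that enter (12) thus differ from $(\xi,(L+\xi)/2)$ by an affine function of $\xi$. That function has intercept at most $CL/T$ and slope at most $C/T$ in norm. Hence the objective in (3) equals

$$
\|M\|_F^2+f(\xi(M))
$$

for a convex differentiable function $f$ on $\mathbb R$.

Consider $\xi=4\alpha L$. By (8), the first wall has argument at least $\alpha L$, and the second has a negative argument. The derivative of $\ell_t$ with respect to $\xi$ has magnitude at most $3/2+C/T$. Each block cost therefore has derivative at least $L(2-3/2-C/T)>0$. In the same way, each has a negative derivative at $\xi=-4\alpha L$. So $f$ has a global minimizer $\xi^\star$ with $|\xi^\star|\le4\alpha L$.

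Let $v^\star$ correspond to $\xi^\star$ under (14). Its bound follows from $bL\le2\chi/\gamma$ and $\|\bar x(\xi^\star)\|\le2L$. If $M\in\mathcal M$ and $\bar v(M)=v^\star$, then

$$
\|M^\star\|_F^2+f(\xi^\star)\le\|M^\star\|_F^2+f(\xi(M^\star))\le\|M\|_F^2+f(\xi^\star). \qquad ∎
$$

**Lemma 6.** *Let $d\in(0,1]$, $T\ge3/\psi(d)$ and $|v|\le\psi(d)/(4\gamma)$. Then some $M\in\mathcal M$ has $\bar v(M)=v$ and $\|M\|_F\le d/(2\sqrt\gamma)$.*

*Proof.* We spread $v$ over many lags. Let $s=\log(e/d)\ge1$ and $h=\lfloor s/(2\gamma)\rfloor\ge s/(4\gamma)$. Since $\rho\ge4^{-\gamma}$ for $\gamma\le1/2$,

$$
\rho^h\ge2^{-s}\ge\tfrac13e^{1-s}\sqrt s=\tfrac13\psi(d)\ge\frac1T\ge\rho^H .
$$

The second inequality holds because $\max_{s>0}e\sqrt s\,(2/e)^s<2.2$. Hence $h\le H$.

Set $M^{[k]}=(v/h)\mathbf e_1\mathbf e_y^\top$ for $k\le h$, and set the other blocks to zero. Then $|v|/h\le\psi(d)\le3\rho^h$, so $M\in\mathcal M$. Also $\bar v(M)=v$ and $\|M\|_F=|v|/\sqrt h\le d/(2\sqrt\gamma)$. ∎

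### D. Proof of Theorem 1

The condition on $T$ gives $\gamma^{-3}\le C\bar r\gamma^{-5/2}\sqrt T$, so the upper bound follows from Theorem 3. For the lower bound, take $K=0$ and write $r=r(\delta)$.

*Case $r\ge1/N$.* Draw $N$ independent hard tasks with $\alpha=r/32\ge\bar r/64$. For large $C_0$, condition (8) holds, and

$$
T\ge\frac{C_0}{4\gamma r}\ge\frac3{\psi(\delta)} .
$$

Lemma 5 gives $|v^\star|\le\psi(\delta)/(4\gamma)$ for every task. By Lemmas 5 and 6,

$$
\|M_i^\star\|_F\le\frac{\delta}{2\sqrt\gamma}\le\frac{D^*}2 .
$$

Every realization of the sequence is therefore $D^*$-similar. By Lemma 4, the expected meta-regret is at least $cr\gamma^{-5/2}\sqrt T$.

*Case $r<1/N$.* Draw $\tau_1$ with $\alpha=1/5$. Let every later task be a copy of $\tau_1$ with its costs multiplied by a small number $\epsilon>0$. All tasks then have the same optimal parameter. Costs are nonnegative, so each later task has regret at least $-\epsilon J_1(K^+)$. There are finitely many sign sequences, so this bound tends to zero uniformly with $\epsilon$. For small $\epsilon$, Lemma 4 gives expected meta-regret at least $cN^{-1}\gamma^{-5/2}\sqrt T$.

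In both cases we average over finitely many admissible sequences. At least one of them attains the bound $c\bar r\gamma^{-5/2}\sqrt T$. ∎

### E. Proof of Theorem 2

Let $(A,B)$ be the two-state system of Section VI-C. Put $K^\circ=(\kappa-1/L,\ 0)$ and $A^\circ=A+BK^\circ$. We use the system $(A^\circ,B)$, which has $\|A^\circ\|\le\kappa+1$.

The substitution $u'=u+K^\circ x$ turns this system into $(A,B)$ and turns a gain $K'$ into $K'-K^\circ$. It leaves the parameters $M$ unchanged. Since $\|K^\pm\|\le1/L$, both gains $K^\circ+K^\pm$ are strongly stable for $(A^\circ,B)$.

Let $K'$ be any strongly stable reference gain for $(A^\circ,B)$, and write $K=K'-K^\circ=(k_1,k_2)$. Then $\|K\|\le2\kappa$, and

$$
A_K=\begin{pmatrix}1-2/L-k_1&-k_2\\1/L&1-2/L\end{pmatrix},\qquad\|A_K^k\|\le\kappa^2\rho^k .
$$

We claim that $\|K\|\le C\gamma$. The bound $\|K'\|\le\kappa$ gives $k_1\le1/L$, and $\operatorname{tr}A_K\le2$ gives $k_1\ge-4/L$. To bound $k_2$, put $s=2\kappa^2/L$ and $W=(1+s)I-A_K$. The Neumann series gives $\|W^{-1}\|\le\kappa^2/s=L/2$. The upper right entry of $W^{-1}$ is $-k_2/\det W$, where

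$$
\det W=(s+2/L+k_1)(s+2/L)+k_2/L .
$$

Hence $|k_2|\le\frac L2|\det W|\le C/L+|k_2|/2$, which proves the claim.

Draw $N$ independent hard tasks with $\alpha=1/5$ and reference gain $K$. In the original coordinates, the probing cost is $\|u+K'x\|^2$ and the block costs depend only on the state. So Assumption 2 still holds, and Lemma 4 gives the regret bound.

By Lemma 5 and the claim, $|v^\star|\le C_3$ for a constant $C_3\ge1$. Put $d=4C_3\gamma/\sqrt{\log(e/\gamma)}$. If $d\le\gamma$, then $\psi(d)\ge4C_3\gamma$, so Lemma 6 applies. With Lemma 5, it shows that the sequence has diameter at most $d/\sqrt\gamma=4C_3D_c$. If $d>\gamma$, then $\gamma$ is bounded below by a constant, and all of $\mathcal M$ has diameter at most $CD_c$. ∎

## VII. Conclusion

We have determined the minimax meta-regret of online control jointly in the horizon, the number of tasks, the task diameter and the stability margin. With at least two states, similarity reduces the worst-case regret by more than a constant only when the optimal parameters are much closer than $\sqrt{\gamma/\log(e/\gamma)}$. Scalar systems follow the OCO rate, apart from a necessary logarithmic factor. Our constants depend on the dimensions and on $\kappa$. The sharp dependence on these parameters, and the rate for horizons shorter than those in Theorem 1, are not determined here.

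## Appendix A: Proof of Lemma 1

Let $z_t^F$ be the trajectory of the policy $u=-Fx$. By (5), $\|z_t^F\|\le C/\nu$. Define

$$
\tilde z_t=(1+\lambda)z_t-\lambda z_t^F,\qquad Q=\sum_{t=1}^T\|q_t\|^2 .
$$

Convexity gives $c_t(z_t)-c_t(\hat z_t)\le\langle q_t,z_t-\hat z_t\rangle$. We decompose

$$
z_t-\hat z_t=\underbrace{-\lambda(z_t-z_t^F)}_{\text{Term I}}+\underbrace{\tilde z_t-\zeta_t(M_t)}_{\text{Term II}}+\underbrace{\Phi_t(M_t-M)}_{\text{Term III}}+\underbrace{\zeta_t(M)-\hat z_t}_{\text{Term IV}},
$$

and bound the sum over $t$ of the inner product of each term with $q_t$.

*Term I.* Assumption 2 gives $c_t(0)=0$ and $\nabla c_t(0)=0$. Hence $0\le c_t(z)\le\beta\|z\|^2$, and for every $z$,

$$
\beta\|z\|^2\ge c_t(z)\ge\langle q_t,z-z_t\rangle .
$$

Taking $z=q_t/(2\beta)$ gives $\langle q_t,z_t\rangle\ge\|q_t\|^2/(4\beta)$. This plays the role of the self-bounding inequality for smooth losses [10]. We also have $\langle q_t,z_t^F\rangle\le\|q_t\|^2/(8\beta)+2\beta\|z_t^F\|^2$. So Term I contributes at most

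$$
-\frac{\lambda Q}{8\beta}+\frac{C\lambda T}{\nu^2}.
$$

*Term II.* The sequence $\tilde z_t=(\tilde x_t,\tilde u_t)$ is an affine combination of trajectories, so it obeys (1). Since $[\,F\ \ I\,]z_t^F=0$, the control law gives $[\,F\ \ I\,]\tilde z_t=[\,F\ \ I\,]\zeta_t(M_t)$. Term II therefore equals $(\tilde e_t,-F\tilde e_t)$, where $\tilde e_t=\tilde x_t-x_t(M_t)$. As in [7],

$$
\tilde e_1=0,\qquad\tilde e_{t+1}=A_F\tilde e_t+x_{t+1}(M_t)-x_{t+1}(M_{t+1})\quad(t<T).
$$

The forcing term has norm at most $\|M_t-M_{t+1}\|_*\le\eta\|q_t\|$. By (5) and $\|q_s\|\|q_t\|\le(\|q_s\|^2+\|q_t\|^2)/2$, Term II contributes at most

$$
C\eta\sum_{s<t}(1-\nu)^{t-1-s}\|q_s\|\|q_t\|\le\frac{C\eta Q}\nu .
$$

*Term III.* Expanding the update gives

$$
2\eta\langle q_t,\Phi_t(M_t-M)\rangle\le\|M_t-M\|_*^2-\|M_{t+1}-M\|_*^2+\eta^2\|q_t\|^2 .
$$

So Term III contributes at most $\|M-M_1\|_*^2/(2\eta)+\eta Q/2$.

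*Term IV.* This contributes at most

$$
\varepsilon\sqrt{TQ}\le\frac{\lambda Q}{16\beta}+\frac{4\beta\varepsilon^2T}\lambda .
$$

Recall that $\eta=\lambda\nu/C_1$. Choose $C_1$ large enough that the multiples of $Q$ in Terms II and III sum to at most $\lambda Q/(16\beta)$. The total coefficient of $Q$ is then nonpositive, and

$$
\sum_t\big(c_t(z_t)-c_t(\hat z_t)\big)\le C\Big(\frac{\lambda T}{\nu^2}+\frac{\|M-M_1\|_*^2}{\lambda\nu}+\frac{\varepsilon^2T}\lambda\Big).
$$

Substituting $\lambda=p\sqrt{\nu/T}+\nu\varepsilon$ completes the proof. ∎
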